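# Data-Driven Undersmoothing of the Propensity Score: A Sharp Threshold for Average Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Root-$N$ inference with a series propensity score requires enough terms to make the truncation bias negligible. We ask when that number can be learned from covariates and treatments alone. We assume strict overlap, bounded basis functions, and a largest candidate model that is known to undersmooth. Let $\epsilon_k$ bound the error with which $k$ terms approximate the outcome-dependent part of the influence function. An outcome-blind weighting estimator can be uniformly root-$N$ consistent, while keeping its total squared weight error bounded at a parametric propensity score, if and only if $\sum_k(\epsilon_k/\sqrt k)^{4/3}<\infty$. A likelihood-ratio stopping rule attains this threshold. Cross-validation and Akaike's criterion are uniformly root-$N$ consistent if and only if $\sum_k\epsilon_k/\sqrt k<\infty$. For $\epsilon_k=k^{-\beta}$ the two thresholds are $\beta=1/4$ and $\beta=1/2$. Between them, the stopping rule adapts optimally to the smoothness of the propensity score. Below $1/4$, no outcome-blind method can adapt. The $4/3$ threshold also holds in the single-index model with bounded covariates, a smooth link and an identified index.

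## 1 Introduction

Flexible estimates of the propensity score protect program evaluations against misspecification, but they leave the researcher with a tuning problem. Series estimators of the average treatment effect (ATE) are asymptotically normal when the number of terms grows fast enough to *undersmooth* (Newey, 1994; Hirano, Imbens and Ridder, 2003). The required rate depends on the unknown smoothness of the score. Taking very many terms is safe to first order, but it makes the weights noisy and is wasteful when a short logit is correct. Huang, Gao and Oka (2022, hereafter HGO) face this problem in their single-index model. They propose cross-validation and point out that little theory is available.

In practice, terms are added until the fit or the covariate balance looks acceptable (Rosenbaum and Rubin, 1984; Dehejia and Wahba, 1999). Rubin (2007) argues that this should be done without access to the outcomes. Yet selection that looks at only one equation can invalidate inference (Leeb and Pötscher, 2005; Belloni, Chernozhukov and Hansen, 2014). The question is when an outcome-blind procedure can tell that it has undersmoothed enough.

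This paper gives a necessary and sufficient condition. We assume strict overlap and bounded basis functions, and we take as given a largest candidate that undersmooths. The *cost* of a method is the total squared error of its weights. Suppose $k$ terms approximate the relevant outcome function with error $k^{-\beta}$. There are three regimes for uniform root-$N$ consistency.

| Outcome exponent | Cross-validation and AIC | Outcome-blind methods with bounded cost at a parametric score |
|---|---|---|
| $\beta>1/2$ | succeed | Algorithm 1 succeeds |
| $1/4<\beta\le1/2$ | fail | Algorithm 1 succeeds |
| $\beta\le1/4$ | fail | all fail |

The last entry covers every way of constructing weights from covariates and treatments, including machine learning and balancing methods. No smoothness assumption on the score removes it. We find both boundaries exactly, for arbitrary approximation rates.

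The two exponents have a simple source. Cross-validation discards a block of $k$ terms unless its signal is of order $k^{1/2}$ standard errors. A chi-square test detects a signal of order $k^{1/4}$, and no test detects less. A discarded signal biases the ATE by up to its size times $k^{-\beta}$.

Sufficient conditions for avoiding undersmoothing are known. The bias of a series estimator is a product of two approximation errors (Donald and Newey, 1994), and Fan et al. (2021) use this for balancing scores with smooth nuisance functions. Qiu, Luedtke and Carone (2021) justify cross-validation under a condition linking the two errors. Ertefaie, Hejazi and van der Laan (2023) propose undersmoothing criteria for the highly adaptive lasso. Hirshberg, Maleki and Zubizarreta (2019) prove efficiency of kernel balancing weights for smooth outcomes. Liu, Mukherjee and Robins (2020) test for bias using the outcomes, so our lower bounds do not apply to them.

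The closest lower bound is that of Bickel and Ritov (2003). They show that a rate-optimal nonparametric estimator can be plugged into some large classes of functionals but not into all bounded ones. To our knowledge, the limit of data-driven undersmoothing has not been determined before.

Our arguments borrow the $k^{1/4}$ detection scale and the random-sign mixtures of minimax testing (Ingster and Suslina, 2003), which also govern honest confidence balls (Li, 1989; Robins and van der Vaart, 2006). A Hölder duality similar to the one behind our exponent $4/3$ appears in Valiant and Valiant (2017).

Section 2 sets up the problem and Section 3 describes the selection rules. Section 4 states the results and Section 5 concludes. Appendix A proves the two main theorems, Appendix B collects the preliminary results, and Appendix C contains the remaining proofs.

## 2 Model and Identification

### 2.1 Setup

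We observe $N$ independent copies of $(Y,D,X)$, where $D$ is binary, $X\in\mathbb R^d$ and $Y=DY(1)+(1-D)Y(0)$. The target is $\Delta=\mathbb E[Y(1)-Y(0)]$. With $\Lambda$ the logistic function, write

$$\pi(X)=\Pr(D=1\mid X)=\Lambda(g_0(X)),\qquad \upsilon=\pi(1-\pi),\qquad e=D-\pi(X).$$

Let $\mu_j(X)=\mathbb E[Y(j)\mid X]$. We use the inner product $\langle f,g\rangle=\mathbb E[\upsilon fg]$ with norm $\|\cdot\|$, and $|\cdot|$ is the Euclidean norm.

The law of $X$ is fixed. Let $p_1,p_2,\dots$ be bounded, linearly independent functions of $X$. Put $V_k=\operatorname{span}(p_1,\dots,p_k)$, let $V_\infty$ be the closure of their union, and define

$$\delta_k(f)=\inf_{v\in V_k}\|f-v\|,\qquad \zeta_k=\sup_{0\ne v\in V_k}\frac{\|v\|_\infty}{(\mathbb Ev^2)^{1/2}}.$$

This covers series in all covariates and series in a known index. Section 4.3 treats an unknown index.

### 2.2 Identification of the Treatment Effect

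**Assumption 1.** $(Y(0),Y(1))$ is independent of $D$ given $X$. For a constant $M\ge2$, $\|g_0\|_\infty\le M$ and $\mathbb EY(j)^2\le M$ for $j=0,1$.

The weights $w^\circ=e/\upsilon$ then satisfy $\Delta=\mathbb E[w^\circ Y]$. Following HGO, we use the moment function $m=w^\circ(Y-\Delta e)$. Define

$$a=\frac{\mu_1-\Delta}{\pi}+\frac{\mu_0+\Delta}{1-\pi}.$$

Let $\dot m$ be the derivative of $m$ with respect to the log-odds. Direct calculation gives

$$\mathbb Em=0,\qquad \mathbb E[me\mid X]=-\mathbb E[\dot m\mid X]=\upsilon a.\tag{1}$$

Let $b$ be the projection of $a$ on $V_\infty$, and put $\psi=m-be$. When $V_\infty$ is all of $L^2$, $\psi$ is the efficient influence function of Hahn (1998). The outcomes affect the truncation bias through $b$.

An estimator $\hat\Delta=N^{-1}\sum_iw_iY_i$ is *outcome-blind* if its weights depend only on $(X_i,D_i)_{i\le N}$ and independent randomization. Its *cost* is

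$$\mathcal C=\sum_{i=1}^N(w_i-w_i^\circ)^2 .$$

To interpret this, suppose $\pi=1/2$ and the weights sum to $N$ among the treated and to $-N$ among the controls. Then $\sum_iw_i^2=4N+\mathcal C$. Homoskedastic outcome noise therefore contributes as if about $\mathcal C/4$ observations had been discarded. A correct logit with $k$ terms has cost $O_P(k)$.

## 3 Estimation

### 3.1 Estimation of the Propensity Score

Let $\ell(v)=\sum_i\{D_iv(X_i)-\log(1+\exp v(X_i))\}$ and $\ell_k=\sup_{v\in V_k}\ell(v)$. The maximizer gives fitted values $\hat\pi_i$, $\hat\upsilon_i$ and $\hat e_i$. HGO's estimator at order $k$ is

$$\hat\Delta_k=\frac{\sum_i\hat\upsilon_i^{-1}\hat e_iY_i}{\sum_i\hat\upsilon_i^{-1}\hat e_i^2}.$$

The largest candidate order is $K=2^{\bar L}$.

### 3.2 Estimation Procedure

Fix a nonincreasing sequence $1\ge\epsilon_k>0$ that tends to zero. It will bound $\delta_k(b)$ up to a constant. Define

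$$\lambda_l=2^{-l/3}\epsilon_{2^l}^{2/3},\qquad S_L=\sum_{l\ge L}2^{l/3}\epsilon_{2^l}^{4/3}.$$

By Cauchy condensation, $S_L$ is finite exactly when

$$\sum_{k\ge1}\big(\epsilon_k/\sqrt k\big)^{4/3}<\infty.\tag{2}$$

**Algorithm 1.** Choose a starting level $L_0\le\bar L$ and a tolerance $\tau>0$.

(i) For each doubling of the model, compute the excess deviance $G_l=2(\ell_{2^{l+1}}-\ell_{2^l})-2^l$.

(ii) Let $\hat L$ be the smallest $L\in\{L_0,\dots,\bar L\}$ such that

$$S_L\sum_{l=L}^{\bar L-1}\lambda_lG_l\le\tau^2\qquad\text{and}\qquad \ell_K-\ell_{2^L}\le K.$$

(iii) Use $\hat k=2^{\hat L}$.

The first statistic in (ii) estimates a bound on the squared bias of $\sqrt N\hat\Delta_{2^L}$. The second condition excludes grossly inadequate models. The choice $\epsilon_k=k^{-1/4}/(1+\log k)$ satisfies (2) and covers every $\beta>1/4$ at once.

**Algorithm 2.** Choose $\hat k\in\{\underline k,\dots,K\}$ to maximize either Akaike's criterion $\ell_k-k$ or the leave-one-out log-likelihood $\mathrm{CV}_k$. Set $\mathrm{CV}_k=-\infty$ if a required fit does not exist.

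**Remark 1.** HGO instead cross-validate a prediction of $Y$. If that prediction is the fitted value of their residual regression, the population loss at a candidate score $\tilde\pi$ is $\mathbb EY^2-\{\mathbb E[Y(D-\tilde\pi)]\}^2/\mathbb E(D-\tilde\pi)^2$. When $Y(1)=Y(0)$, the true score has the largest possible loss. We therefore cross-validate the treatment likelihood.

## 4 Asymptotic Properties

**Assumption 2.**

(a) $K\to\infty$ and $\zeta_K^2K^3\log^2N=o(N)$.

(b) $\inf_{v\in V_K}\|g_0-v\|_\infty\le r_N$, where $\sqrt Nr_N\to0$.

(c) $\delta_k(b)\le M\epsilon_k$ for all $k$.

Part (b) is the usual undersmoothing condition, imposed only on the largest candidate. For wavelets on a cube and a covariate density bounded above and below, $\zeta_K^2\asymp K$. Then (a) and (b) hold with $K\asymp N^{1/4}/\log N$ for log-odds of Hölder order above $2d$. In that example, $\epsilon_k=k^{-s/d}$ in (c) describes smoothness of order $s$.

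Let $\mathcal P_N$ be the set of distributions satisfying Assumptions 1 and 2. A statement holds *uniformly* if it holds along every sequence $P_N\in\mathcal P_N$.

Let $\phi_1,\phi_2,\dots$ be the Gram–Schmidt orthonormalization of the basis. For $j\le K$, put $\eta_j=\sqrt N\langle g_0,\phi_j\rangle$ and $b_j=\langle b,\phi_j\rangle$. A subscript $>k$ selects coordinates $k+1,\dots,K$, and $\le k$ selects the others.

**Lemma 1.** *On an enlarged probability space there is $Z\sim\mathcal N(0,I_K)$ with the following property. Put $W=\eta+Z$, and call $k$ adequate if $\min\{2(\ell_K-\ell_k),|W_{>k}|^2\}\le4K$. Uniformly on $\mathcal P_N$ and over adequate $k$:*

(a) $2(\ell_K-\ell_k)=|W_{>k}|^2+o_P(1)$;

(b) $\sqrt N(\hat\Delta_k-\Delta)=N^{-1/2}\sum_i\psi_i+\sum_{k<j\le K}b_jW_j+o_P(1)$;

(c) *the cost of $\hat\Delta_k$ is at most $C(|Z_{\le k}|^2+|\eta_{>k}|^2)+O_P(1)$, for a constant $C$;*

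(d) $\ell_k-\mathrm{CV}_k=k\{1+o_P(1)\}$.

### 4.1 The Threshold for Outcome-Blind Selection

**Theorem 1.** *Suppose (2) holds and $\hat k$ is given by Algorithm 1.*

(a) *Uniformly on $\mathcal P_N$,*

$$\sqrt N(\hat\Delta_{\hat k}-\Delta)=N^{-1/2}\sum_i\psi_i+O_P\big(\tau+S_{L_0}^{3/4}\big)+o_P(1).$$

(b) *Let $\tau$ and $L_0$ be fixed. The estimator is uniformly root-$N$ consistent. If $g_0\in V_{k_0}$ for a fixed $k_0$, then $\hat k=O_P(1)$ and $\mathcal C=O_P(1)$.*

(c) *Let $L_0\to\infty$ and $\tau\to0$ with $S_{L_0}^{3/4}=o(\tau)$. The estimator is uniformly asymptotically linear with influence function $\psi$. If $g_0\in V_{k_0}$ for a fixed $k_0$, then $\hat k=2^{L_0}$ with probability tending to one.*

In part (c), $L_0$ may grow arbitrarily slowly. The next result shows that (2) cannot be weakened.

**Theorem 2.** *Suppose (2) fails. Fix $g_*\in V_{k_0}$ with $\|g_*\|_\infty<M$. If an outcome-blind estimator has $\mathcal C=O_P(1)$ when $g_0=g_*$, then for every $t$,*

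$$\sup_{P\in\mathcal P_N}P\big(\sqrt N|\hat\Delta-\Delta|>t\big)\to1 .$$

The proof uses log-odds that lie in a fixed finite-dimensional space and converge to $g_*$. Stronger smoothness conditions on the score therefore do not help.

For power laws we can also find the optimal cost. Let $\mathcal P_N^\alpha$ be the subset of $\mathcal P_N$ on which $\delta_k(g_0)\le Mk^{-\alpha}$ for all $k\ge k_0$.

**Theorem 3.** *Let $\epsilon_k=k^{-\beta}$ with $0<\beta<1/2$. Let $\alpha>0$ be such that $\kappa_N:=N^{1/(2\alpha+2\beta)}\le K$.*

(a) *No outcome-blind estimator is uniformly root-$N$ consistent on $\mathcal P_N^\alpha$ with cost uniformly $o_P(\kappa_N)$.*

(b) *If $\beta>1/4$, Algorithm 1 with fixed $\tau$ and $L_0$ has $\hat k=O_P(\kappa_N)$ and $\mathcal C=O_P(\kappa_N)$ uniformly on $\mathcal P_N^\alpha$.*

(c) *If $\beta<1/4$, no outcome-blind estimator that is uniformly root-$N$ consistent on $\mathcal P^\alpha_N$ has cost $o_P(\kappa_N)$ even at the single point $g_*$ of Theorem 2.*

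Algorithm 1 does not use $\alpha$, so between $1/4$ and $1/2$ it pays the minimal cost for all these $\alpha$ simultaneously. Below $1/4$, the worst-case cost must be paid even if treatment was assigned by a coin flip.

For inference, regress the estimated moments $\hat m_i$ on $\hat e_ip_1(X_i),\dots,\hat e_ip_{\hat k}(X_i)$. Let $\hat\sigma^2$ be the mean squared residual.

**Proposition 1.** *Under the conditions of Theorem 1(c), $\sqrt N(\hat\Delta_{\hat k}-\Delta)/\hat\sigma\to_D\mathcal N(0,1)$. The convergence is uniform over subsets of $\mathcal P_N$ on which $\mathbb EY(j)^4$ is bounded and $\mathbb E\psi^2$ is bounded away from zero.*

### 4.2 Cross-Validation and Akaike's Criterion

**Theorem 4.** *Let $\hat k$ be given by either version of Algorithm 2.*

(a) *If $\sum_k\epsilon_k/\sqrt k<\infty$, then uniformly on $\mathcal P_N$,*

$$\sqrt N(\hat\Delta_{\hat k}-\Delta)=N^{-1/2}\sum_i\psi_i+O_P\Big(\sum_{j>\underline k/2}\epsilon_j/\sqrt j\Big)+o_P(1).$$

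(b) *If the series diverges and $\underline k$ is fixed, then $\sup_{P\in\mathcal P_N}P(\sqrt N|\hat\Delta_{\hat k}-\Delta|>t)\to1$ for every $t$.*

In the wavelet example with $s=2$, cross-validation is uniformly root-$N$ consistent with up to three covariates, and Algorithm 1 with up to seven.

### 4.3 The Single-Index Model

Now let $g_0(X)=f_0(T)$ with $T=X'\theta_0$, where the link $f_0$ and the unit vector $\theta_0$ are unknown. Let $\ell_k$ and $\hat\Delta_k$ come from maximizing the likelihood jointly over unit vectors and polynomial links of degree below $k$. This is HGO's Hermite sieve with a constant term included.

**Assumption 3.** For some $\nu\ge0$:

(a) $|X|\le M$. The support of $T$ is an interval $[t_-,t_+]$ of length at least $1/M$, on which its density is at least $M^{-1}\{(t-t_-)(t_+-t)\}^\nu$.

(b) $K\asymp N^\gamma$ with $0<\gamma<1/(4\nu+20)$. On $[-M,M]$, the link and its first $r>2+1/\gamma$ derivatives are bounded by $M$.

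(c) For all unit vectors $\theta$ and all $u\perp\theta_0$,

$$\mathbb E\operatorname{var}(\pi(X)\mid X'\theta)\ge M^{-1}\min_\pm|\theta\pm\theta_0|^2,\qquad \mathbb E[f_0'(T)^2\operatorname{var}(X'u\mid T)]\ge M^{-1}|u|^2 .$$

Define $b$, $\psi$ and $\delta_k$ using the tangent spaces

$$V_k=\{v(T)+f_0'(T)X'u:\ \deg v<k,\ u\perp\theta_0\}.$$

Let $\mathcal P_N$ now be given by Assumptions 1, 2(c) and 3.

**Theorem 5.** *In this model Theorem 1 holds, and Theorem 4(a) holds for Akaike's criterion. Theorem 2 holds at any polynomial link that satisfies Assumption 3 with a constant smaller than $M$.*

Here $b=\mathbb E[a\mid T]+f_0'(T)\{X-\mathbb E[X\mid T]\}'u_*$ for a bounded vector $u_*$. By Jackson's theorem, Algorithm 1 is therefore valid when $\mathbb E[Y(j)\mid T]$ and $\mathbb E[X\mid T]$ are Hölder of any order above $1/4$.

**Remark 2.** By (1), $\mathbb E\psi^2=\mathbb Em^2-\|b\|^2$. The variance in HGO's Theorem 1(b) is $\mathbb Em^2$. Under our assumptions it is an upper bound, and it is exact only when $b=0$.

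## 5 Conclusion

Under our assumptions, covariates and treatments reveal how far to undersmooth exactly when the outcome function satisfies (2). A weighted sum of likelihood-ratio statistics suffices whenever any outcome-blind method does, whereas cross-validation needs twice the smoothness. The results are asymptotic, and we report no numerical evidence. They do not cover vanishing overlap or unbounded basis functions, both of which HGO also consider.

## Appendix A: Proofs of Theorems 1 and 2

Throughout, $C$ denotes constants that do not depend on $N$ or $P$. Let $B_l=\{2^l+1,\dots,2^{l+1}\}$.

**Proof of Theorem 1.** Put $s_l=|\eta_{B_l}|$ and define, with sums over $L\le l<\bar L$,

$$H_L=\sum\lambda_ls_l^2,\qquad \tilde H_L=\sum\lambda_l(|W_{B_l}|^2-2^l),\qquad \hat H_L=\sum\lambda_lG_l .$$

The weights were chosen so that

$$\sum_{l\ge L}2^l\lambda_l^2=\sum_{l\ge L}\epsilon_{2^l}^2/\lambda_l=S_L .$$

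By Cauchy–Schwarz, $\sum_{l\ge L}\lambda_l\le\sqrt{2S_L}$.

We have $|W_{B_l}|^2=s_l^2+2s_lz_l+|Z_{B_l}|^2$ with $z_l$ standard normal, and $|2s_lz_l|\le s_l^2/2+2z_l^2$. Hence, for any nonrandom $L_1$ and all $L\ge L_1$,

$$|\tilde H_L-H_L|\le\tfrac12H_L+2\sum_{l\ge L_1}\lambda_lz_l^2+\max_{L'\ge L_1}\Big|\sum_{l\ge L'}\lambda_l(|Z_{B_l}|^2-2^l)\Big| .$$

The second term has mean at most $2\sqrt{2S_{L_1}}$. The third is $O_P(\sqrt{S_{L_1}})$ by Kolmogorov's inequality.

If $2^L$ is adequate, so is every larger order, and Lemma 1(a) gives $\hat H_L=\tilde H_L+o_P(\sqrt{S_L})$. Thus, for all adequate levels $L\ge L_1$,

$$\tfrac12H_L-O_P(\sqrt{S_{L_1}})\le\hat H_L\le\tfrac32H_L+O_P(\sqrt{S_{L_1}}),\tag{A.1}$$

with constants that do not depend on $L_1$.

*(a)* The selected order is adequate. The stopping condition and (A.1) with $L_1=L_0$ give

$$S_{\hat L}H_{\hat L}\le2\tau^2+O_P(S_{L_0}^{3/2}).\tag{A.2}$$

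Since $|b_{B_l}|\le M\epsilon_{2^l}$,

$$\Big|\sum_{j>\hat k}b_j\eta_j\Big|\le M\sum_{l\ge\hat L}\epsilon_{2^l}s_l\le M(S_{\hat L}H_{\hat L})^{1/2}.$$

By Kolmogorov's inequality, $\max_{k\ge2^{L_0}}|\sum_{j>k}b_jZ_j|=O_P(\epsilon_{2^{L_0}})$, and $\epsilon_{2^{L_0}}\le S_{L_0}^{3/4}$. Lemma 1(b) now gives the claim.

*(b) and (c).* The statements on the estimator follow from (a), because $\mathbb E\psi^2\le C$.

Let $g_0\in V_{k_0}$ and $2^L\ge k_0$. Then $H_L=0$ and $|W_{>2^L}|^2\le K+o_P(K)$. So the second stopping condition holds at $L$ with probability tending to one. By (A.1) with $L_1=L$, we have $S_L\hat H_L\le O_P(S_L^{3/2})$. Since $S_L\to0$ as $L\to\infty$, both statements on $\hat k$ follow.

Finally, $\lambda_l$ and $S_l$ are nonincreasing, so for every level $L$,

$$|\eta_{>\hat k}|^2\le\frac{S_{\hat L}H_{\hat L}}{S_L\lambda_L}+|\eta_{>2^L}|^2.\tag{A.3}$$

Take $L$ fixed with $2^L\ge k_0$. Then (A.2) and Lemma 1(c) give $\mathcal C=O_P(1)$. ∎

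**Proof of Theorem 2.** Take the sequence $(b_j)$ of Lemma B.1 with $q=4/3$, and set it to zero beyond a fixed $J$. Put

$$\eta_j=b_j^{1/3}\Big(\sum_{i\le J}b_i^{4/3}\Big)^{-1/4}.$$

Then $\sum_j\eta_j^4=1$, and $\sum_jb_j\eta_j=(\sum_{j\le J}b_j^{4/3})^{3/4}$ can be made arbitrarily large by increasing $J$.

Use the distributions $P_\omega$, their mixture $\bar P$ and the weights $w^*$ of Lemma B.2. By hypothesis $|w-w^*|=O_P(1)$ under $g_*$. By Lemma B.2(c) the same holds under $\bar P$, with bounds that do not depend on $J$. Hence

$$N^{-1/2}\Big|\sum_i(w_i-w_i^*)Y_i\Big|\le|w-w^*|\Big(N^{-1}\sum_iY_i^2\Big)^{1/2}=O_P(1).$$

Lemma B.2(b) gives $\sqrt N(\hat\Delta-\Delta)=\sum_jb_j\eta_j+O_P(1)$ under $\bar P$, again with bounds free of $J$. The supremum over $\mathcal P_N$ is at least the average over $\omega$. Let $N\to\infty$ and then $J\to\infty$. ∎

## Appendix B: Preliminary Results

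**Proof of Lemma 1.** Write $\phi=(\phi_1,\dots,\phi_K)'$. Strict overlap gives $|\phi(X)|\le C\zeta_K$. Computing the expected squared Frobenius norm shows that

$$N^{-1}\sum_i\upsilon_i\phi_i\phi_i'\ \text{ and }\ N^{-1}\sum_ie_i^2\phi_i\phi_i'\ \text{ equal }\ I_K+O_P(\zeta_K\sqrt{K/N}).\tag{B.1}$$

Let $\xi=N^{-1/2}\sum_ie_i\phi_i$. Zhai (2018, Theorem 1.1) considers normalized sums of $N$ i.i.d. centered vectors in $\mathbb R^K$ with norm at most $B$. He shows that their Wasserstein-2 distance from the matching Gaussian is at most $5\sqrt KB(1+\log N)/\sqrt N$. We may therefore construct $Z$ with

$$|\xi-Z|=O_P(\zeta_K\sqrt{K/N}\log N).$$

*Step 1: local expansions.* Parametrize $V_K$ by $v_x=x'\phi/\sqrt N$. Let $R\ge\sqrt K$ satisfy $\zeta_KR^3\log N=o(\sqrt N)$, and consider $|x-\eta|\le R$. Write

$$f=v_x-g_0=(x-\eta)'\phi/\sqrt N-g^\perp,$$

where $g^\perp$ is the residual from projecting $g_0$ on $V_K$. Assumption 2(b) gives $\|g^\perp\|\le r_N$ and $\|g^\perp\|_\infty\le C\zeta_Kr_N$. With (B.1), this yields

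$$\|f\|_\infty\le C\zeta_KR/\sqrt N,\qquad \sum_if_i^2\le C|x-\eta|^2+o_P(1).\tag{B.2}$$

Taylor's theorem gives

$$\ell(v_x)-\ell(g_0)=\sum_ie_if_i-\tfrac12\sum_i\upsilon_if_i^2+O_P(\zeta_KR^3/\sqrt N).$$

The terms involving $g^\perp$ are $O_P(\sqrt Nr_N+Nr_N^2+R\zeta_Kr_N)$. The last bound uses $\mathbb E[\upsilon g^\perp\phi]=0$. By (B.1) and the coupling, uniformly on the ball,

$$\ell(v_x)-\ell(g_0)=Q(x)+o_P(1),\qquad Q(x)=\tfrac12|Z|^2-\tfrac12|x-W|^2.\tag{B.3}$$

Next let $\hat\Delta(x)$ be the estimator computed at log-odds $v_x$. The difference $\hat\Delta(x)-\Delta$ is the average of $m$ at $v_x$, divided by

$$N^{-1}\sum_i\{D_i\exp(-v_{x,i})+(1-D_i)\exp(v_{x,i})\}=1+O_P(N^{-1/2})+O\Big(\big(N^{-1}\textstyle\sum_if_i^2\big)^{1/2}\Big).\tag{B.4}$$

The second derivative of $m$ in the log-odds is at most $C(1+|Y|)$. By (B.2), the second-order term in $N^{-1/2}\sum_im_i$ is $O_P(\zeta_KR^2/\sqrt N)$.

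By (1), $N^{-1}\sum_i\dot m_i\phi_i=-(b_1,\dots,b_K)'+O_P(\zeta_K/\sqrt N)$. Also $N^{-1/2}\sum_i\dot m_ig_i^\perp=O_P(\sqrt Nr_N)$. Hence

$$\sqrt N(\hat\Delta(x)-\Delta)=N^{-1/2}\sum_im_i-\sum_{j\le K}b_j(x_j-\eta_j)+o_P(1).\tag{B.5}$$

*Step 2: localization.* Take $R=10\sqrt K$. With probability tending to one, $|Z|^2\le2K$. Then $Q<-35K$ on and outside the sphere $|x-\eta|=R$. By (B.3) and concavity, the same is true of $\ell(v_x)-\ell(g_0)$.

If $k$ is adequate, one of these two functions has maximum at least $-2K-o_P(1)$ over $V_k$. By (B.3), both maxima are then attained inside the ball, and they differ by $o_P(1)$. This proves (a).

It also shows that the likelihood maximizer satisfies $|\hat x_k-(W_{\le k},0)|=o_P(1)$. Substitute this in (B.5), and note that

$$\sum_{j\le K}b_jZ_j=N^{-1/2}\sum_ib(X_i)e_i+o_P(1).$$

This proves (b). Part (c) follows from (B.2) and (B.4), since the unnormalized weights are Lipschitz in bounded log-odds.

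*Step 3: cross-validation.* This is a uniform version of Stone's (1977) argument. Let $\phi_i$ now contain the first $k$ coordinates, and work with unscaled coefficients.

After observation $i$ is deleted, the log-likelihood has gradient $-\hat e_i\phi_i$ at the full-sample maximizer. By (B.1) and (B.2), its Hessian is $-N\{I+o_P(1)\}$ within distance $C\zeta_K/N$ of that point. The leave-one-out maximizer therefore lies in this neighborhood.

The log-odds of observation $i$ moves by $-\hat e_i|\phi_i|^2N^{-1}\{1+o_P(1)\}$. Its log-likelihood falls by $e_i^2|\phi_i|^2N^{-1}\{1+o_P(1)\}$, uniformly in $i$ and $k$. Summing and using (B.1) proves (d). ∎

**Lemma B.1.** *Let $q\in\{1,4/3\}$ and $\sum_k(\epsilon_k/\sqrt k)^q=\infty$. There are $b_j\ge0$ with $b_1=0$, $\sum_{j>k}b_j^2\le\epsilon_k^2$ for all $k$, and $\sum_jb_j^q=\infty$.*

*Proof.* Put $c_l^2=\epsilon_{2^{l+1}}^2-\epsilon_{2^{l+2}}^2$, and let $b_j=2^{-l/2}c_l$ on $B_l$. For $2^l\le k<2^{l+1}$, the tail sum is at most $\epsilon_{2^{l+1}}^2\le\epsilon_k^2$.

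Since $q\le2$, we have $\epsilon_{2^{l+1}}^q\le\sum_{l'\ge l}c_{l'}^q$. Multiplying by $2^{l(1-q/2)}$ and summing gives

$$\infty=\sum_l2^{l(1-q/2)}\epsilon_{2^{l+1}}^q\le C\sum_l2^{l(1-q/2)}c_l^q=C\sum_jb_j^q.\qquad∎$$

For the next lemma, a star marks quantities computed at $g_*$. The $\phi_j$ are orthonormal for the weight $\upsilon_*$, and $w^*=(D-\pi_*)/\upsilon_*$.

Take nonnegative $(\eta_j,b_j)_{j\le K}$ with $|\eta|^2\le K$, $b_1=0$ and $\sum_{j>k}b_j^2\le\epsilon_k^2$ for all $k$. For a sign vector $\omega$, put

$$h_\omega=\sum_j\omega_j\eta_j\phi_j,\qquad b_\omega=\sum_j\omega_jb_j\phi_j .$$

Let $P_\omega$ have log-odds $g_*+h_\omega/\sqrt N$ and outcomes $Y(0)=Y(1)=\upsilon_\omega(X)b_\omega(X)$. Let $\bar P$ be the law of the sample when $\omega$ is uniformly distributed.

**Lemma B.2.** *For large $N$:*

(a) *$P_\omega\in\mathcal P_N$, with $\Delta=0$ and $b=b_\omega$.*

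(b) *$N^{-1/2}\sum_iw_i^*Y_i$ has mean $\sum_jb_j\eta_j+o(1)$ and variance at most $C$ under each $P_\omega$.*

(c) *If $\sum_j\eta_j^4\le1$, then $\bar P(A)\le\sqrt{2P_*(A)}$ for every event $A$ that does not involve the outcomes.*

*Proof.* Put $\rho=\zeta_K\sqrt{K/N}$, so that $\rho K\to0$. Since $\|h_\omega\|_\infty\le C\rho\sqrt N$,

$$\upsilon_\omega=\upsilon_*\{1+O(\rho)\},\qquad \pi_\omega-\pi_*=\upsilon_*h_\omega N^{-1/2}\{1+O(\rho)\}.$$

The definition of $a$ gives $a=b_\omega$, and $\upsilon_\omega\le2\upsilon_*$ gives the bounds in (a).

The mean in (b) is

$$\sqrt N\,\mathbb E[(\pi_\omega-\pi_*)\upsilon_\omega b_\omega/\upsilon_*]=\sum_jb_j\eta_j+O(\rho\sqrt K).$$

The variance is at most $C\,\mathbb EY^2$.

For (c), the likelihood ratios $\mathcal L_\omega$ of the covariates and treatments satisfy

$$\mathbb E_*\mathcal L_\omega\mathcal L_{\omega'}=\Big(1+\mathbb E\frac{(\pi_\omega-\pi_*)(\pi_{\omega'}-\pi_*)}{\upsilon_*}\Big)^N\le\exp\Big(\sum_j\omega_j\omega_j'\eta_j^2+O(\rho K)\Big).$$

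The average over $\omega$ and $\omega'$ is at most $\{1+o(1)\}\prod_j\cosh\eta_j^2$, which is below $2$ because $\cosh x\le\exp(x^2/2)$. Cauchy–Schwarz completes the proof. ∎

## Appendix C: Proofs of the Remaining Results

**Proof of Theorem 3.** *(b)* Here $S_L\lambda_L\asymp2^{-2\beta L}$ and $|\eta_{>2^L}|^2\le M^2N2^{-2\alpha L}$.

For a large constant $A$, let $L$ be the first level with $2^L\ge A\kappa_N$, or $\bar L$ if there is none. Then $S_LH_L\le CA^{-2\alpha-2\beta}$ and $|\eta_{>2^L}|^2=o(K)$. By (A.1), both stopping conditions hold at $L$ with probability tending to one. Thus $\hat k=O_P(\kappa_N)$.

By (A.2) and (A.3), $|\eta_{>\hat k}|^2=O_P(\kappa_N^{2\beta})$. Lemma 1(c) bounds the cost.

*(a) and (c).* Suppose the cost is $o_P(\kappa_N)$ in the stated sense. Choose $c_N\to\infty$ with $c_N=o(\kappa_N)$ such that $\mathcal C\le c_N$ with probability tending to one. Choose $J$ with $c_N\ll J\ll\kappa_N$.

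Take $\beta'\in(\beta,1/2)$ and $g_*=0$ in case (a), and $\beta'=1/4$ in case (c). For $J<j\le2J$, put

$$b_j=\frac{(2J)^{-\beta}}{\sqrt J},\qquad \eta_j=\frac{s}{\sqrt J},\qquad s=\min\{J^{\beta'},\sqrt N(2J)^{-\alpha}\},$$

and set all other coordinates to zero. Then $P_\omega\in\mathcal P_N^\alpha$, and the shift $\Gamma=\sum_jb_j\eta_j=s(2J)^{-\beta}$ tends to infinity.

We claim that $|w-w^*|^2=o_P(J)$ under $\bar P$. In case (a), this holds because the true weights under $P_\omega$ are within squared distance $O_P(s^2)$ of $w^*$. In case (c), it follows from Lemma B.2(c), since $\sum_j\eta_j^4=s^4/J\le1$.

Hence, for some $c_N'=o(J)$, the event

$$\mathcal E=\Big\{|w-w^*|^2\le c_N',\ \ N^{-1}\textstyle\sum_i\upsilon_{*i}\phi_i\phi_i'\preceq2I\Big\}$$

has $\bar P$-probability tending to one. By Lemma B.2(b), $\sqrt N\hat\Delta=\Gamma+U+O_P(1)$, where

$$U=N^{-1/2}\sum_j\omega_jb_j\sum_i(w_i-w_i^*)\upsilon_{*i}\phi_j(X_i).$$

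Replacing $\upsilon_\omega$ by $\upsilon_*$ in this term changes it by only $O_P(\rho\sqrt K)$.

Let $\mathbb P$ be the joint law of $\omega$ and the outcome-blind data. Let $\mathbb Q$ be the law under which $\omega$ is independent of data generated from $g_*$. On $\mathcal E$, the squared coefficients of the $\omega_j$ in $U$ sum to at most $(2J)^{-2\beta}c_N'/(2J)$.

For $A=\mathcal E\cap\{|U|>\Gamma/2\}$, Hoeffding's inequality gives $\mathbb Q(A)\le2\exp\{-s^2J/(4c_N')\}$. Also $\mathrm{KL}(\mathbb P\|\mathbb Q)\le Cs^2$. Therefore

$$\mathbb P(A)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{\log\{1/\mathbb Q(A)\}}\to0 .$$

So $\sqrt N(\hat\Delta-\Delta)$ diverges under $\bar P$. ∎

**Proof of Proposition 1.** The functions $b^2$ are uniformly integrable, because $b$ is within $M\epsilon_k$ of a function bounded by $C\zeta_k$. The Lindeberg theorem therefore applies to $\psi$.

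By (B.2), $\max_i|\hat e_i-e_i|$ and $\max_i|\hat m_i-m_i|/(1+|Y_i|)$ are $o_P(1)$. In the basis $\phi$, the Gram matrix of the regression is $I+o_P(1)$ by (B.1). By (1), its vector of cross-products is $(b_j)_{j\le\hat k}+o_P(1)$. Since $\hat k\to\infty$,

$$\hat\sigma^2=\mathbb Em^2-\|b\|^2+o_P(1)=\mathbb E\psi^2+o_P(1).\qquad∎$$

**Proof of Theorem 4.** Both criteria have the form $\ell_k-\mathrm{pen}_k$. The penalty is nonnegative, because deleting an observation cannot improve its own fit. For adequate $k$ it equals $k\{1+o_P(1)\}$.

*(a)* Comparison with $K$ shows that $\hat k$ is adequate. Comparison with any $n>\hat k$ then gives $\sum_{\hat k<j\le n}W_j^2\le3n$, simultaneously in $n$ and with probability tending to one.

Apply Cauchy–Schwarz on the blocks $(2^l\hat k,2^{l+1}\hat k]$:

$$\Big|\sum_{j>\hat k}b_jW_j\Big|\le M\sum_{l\ge0}\epsilon_{2^l\hat k}\sqrt{6\cdot2^l\hat k}\le C\sum_{j>\hat k/2}\epsilon_j/\sqrt j .$$

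Lemma 1(b) completes the proof.

*(b)* Fix $\gamma>0$. Choose $J_0\ge10\underline k$ so that, with probability at least $1-\gamma$, $|Z_{\le k}|\le1.1\sqrt k$ for all $k\ge J_0$.

Use Lemma B.2 with $g_*=0$ and all signs positive. On $J_0<j\le J$, take $\eta_j=0.1$ and take $b_j$ from Lemma B.1 with $q=1$. Set the other coordinates to zero. For fixed $J$, the coordinates in Lemma 1 converge to these values, and every order is adequate with probability tending to one.

For $k\ge J_0$, the criterion at $k$ exceeds that at $\underline k$ by at most $0.73k-0.9k+1.1\underline k<0$. Thus $\hat k<J_0$ with probability at least $1-\gamma-o(1)$.

On that event, Lemma 1(b) gives $\sqrt N(\hat\Delta_{\hat k}-\Delta)=0.1\sum_{J_0<j\le J}b_j+O_P(1)$, with bounds free of $J$. Let $J\to\infty$ and then $\gamma\to0$. ∎

**Proof of Theorem 5.** We establish Lemma 1(a)–(c) for the joint estimator. The $d-1$ index directions belong to every candidate, so they only add a fixed number of coordinates that are never omitted.

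Changing the sign of the index if necessary, write $\theta=(1-|u|^2)^{1/2}\theta_0+u$ with $u\perp\theta_0$. Let $x$ be the coordinate vector of $\sqrt N\{v(T)+f_0'(T)X'u\}$ in the tangent basis.

*Step 1: polynomial bounds.* By Markov's inequality for derivatives, a polynomial $v$ of degree below $K$ exceeds half its maximum on an interval of length at least $K^{-2}/C$. Assumption 3(a) then gives

$$\|v^{(j)}\|_\infty\le CK^{\nu+1+2j}\|v(T)\|,\qquad j=0,1,2.$$

These bounds persist on the support enlarged by $K^{-2}$.

By Assumption 3(c), the norm of a tangent function is equivalent to $\|v(T)\|+|u|$. Hence $\zeta_K\le CK^{\nu+1}$. Jackson's theorem provides $v^*$ of degree below $K$ within $N^{-1}$ of $f_0$ in $C^2[-M,M]$.

*Step 2: expansions.* Consider the ball $|x-\eta|\le K^2$. Expansions (B.3) and (B.5) hold there for the tangent function, because $\zeta_KK^6\log N=o(\sqrt N)$.

By Step 1 and Taylor's theorem, the remainder

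$$\varrho=v(X'\theta)-v(T)-f_0'(T)X'u$$

satisfies $\|\varrho\|_\infty\le CK^{\nu+7}/N$. It changes $\sqrt N\hat\Delta$ and the weight vector by $o_P(1)$. It changes the log-likelihood by $\sum_ie_i\varrho_i+O(K^{2\nu+10}/\sqrt N)$.

The ball has an $N^{-2}$-net with $\exp\{O(K\log N)\}$ points. Hoeffding's inequality thus bounds $\sup|\sum_ie_i\varrho_i|$ by $O_P(K^{\nu+7}\sqrt{K\log N/N})$. Both terms vanish, so (B.3) and (B.5) hold for the single-index model.

*Step 3: localization.* For a candidate score $\tilde\pi=\Lambda(v(X'\theta))$, let $y$ be minus the log-likelihood ratio of $(\tilde\pi+\pi)/2$ against $\pi$ for one observation. It is bounded and Lipschitz in $\tilde\pi$, and

$$\mathbb Ey^2\le C\,\mathbb E(\tilde\pi-\pi)^2\le2C\,\mathbb Ey .$$

The candidate scores have pseudo-dimension $V=O(K\log K)$ (Anthony and Bartlett, 1999, Theorem 8.3). Consider a bounded class with uniform covering numbers $(C/t)^{CV}$ and $\mathbb Ey^2\le C\,\mathbb Ey$. For such a class, Bartlett, Bousquet and Mendelson (2005, Theorem 3.3 and the proof of Corollary 3.7) give

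$$\sup\Big(\mathbb Ey-2N^{-1}\sum_iy_i\Big)=O_P(V\log N/N).$$

If a candidate has log-likelihood at least $\ell(g_0)-35K$, concavity of the logarithm gives $\sum_iy_i\le18K$. Assumption 3(c) then yields $|u|\le K/\sqrt N$ with probability tending to one.

For each such $u$, the log-likelihood is concave in $v$. By Step 2, it is at least $\ell(g_0)-CK^2$ at $v^*$, and at most $\ell(g_0)-K^4/4$ where $|x-\eta|=K^2$. So the candidate lies in the ball of Step 2, and (B.3) places it within $10\sqrt K$ of $\eta$.

The rest of Step 2 in the proof of Lemma 1 now applies unchanged. The proofs of Theorem 1, and of Theorem 4(a) for Akaike's criterion, use only Lemma 1(a)–(c).

*Step 4: the lower bound.* Repeat the proof of Theorem 2 with $\theta_0$ fixed and with polynomials in $T$ as the basis. Distances to the tangent spaces are no larger than distances to these polynomial spaces, so Assumption 2(c) holds.

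The link changes by a fixed polynomial divided by $\sqrt N$. This changes the square roots of the left sides in Assumption 3(c) by $O(N^{-1/2})\min_\pm|\theta\pm\theta_0|$ and $O(N^{-1/2})|u|$, respectively. Hence Assumption 3 holds for large $N$. ∎
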